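# Lower Bounds for Complete Breaking of Partial Row and Column Symmetry by Automata, Grammars and Decomposable Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Lexicographic and multiset ordering constraints are cheap to propagate, but they leave some of the row and column symmetry of a matrix model unbroken. We ask whether a better choice of representatives could remove all of it with a small decomposable circuit (DNNF). This framework for building propagators includes regular, grammar and decision diagram constraints. Suppose that the rows and the columns of an $n\times n$ 0/1 matrix each fall into $a$ interchangeable bands of the same even size. We prove that every decomposable circuit accepting exactly one matrix per symmetry class has size at least $2^{a^c}/n$, for an absolute constant $c>0$. The bound needs no complexity assumption and holds for every choice of representatives. It is superpolynomial once $a$ exceeds a fixed power of $\log n$. For total symmetry and $O(n)$ values, we derive bounds of $2^{n^{\Omega(1)}}$ for constraints that put entrywise smaller lines first, and for constraints that complete lexicographic or multiset ordering of the rows and columns. Total symmetry without either condition remains open.

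## 1 Introduction

Many constraint satisfaction problems are modelled by a matrix of decision variables in which some rows, and some columns, are interchangeable. A common remedy for the resulting redundancy is to order the rows and columns. Flener *et al.* [10] use the lexicographic ordering. Frisch *et al.* [11] use the multiset ordering, give filtering algorithms that maintain generalised arc-consistency (GAC) on it, and combine it with the lexicographic ordering. None of these combinations removes all the symmetry. What a modeller would like is a constraint which keeps exactly one assignment from each symmetry class and can still be propagated efficiently.

Most of the evidence against such a constraint concerns particular orderings. Recognising the lexicographically least assignment is NP-hard [7], and formulas expressing it can be exponentially long [14]. Ordering both dimensions lexicographically can leave factorially many symmetric solutions and is NP-hard to propagate [13]. The Gray code and snake orderings are also intractable, and Narodytska and Walsh [15] remark that each further ordering may need its own proof. Anders *et al.* [1] do allow arbitrary representatives. They show that efficiently generated complete constraints for total row and column symmetry would put graph isomorphism in coNP. As they note, this conclusion is not implausible, so it is a barrier rather than a lower bound. In practice, complete methods are confined to few rows [13, 18] or to small instances [6].

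In this paper, we prove an unconditional lower bound that covers all choices of representatives at once. It applies to constraints given by decomposable circuits [8]. These are a standard route to GAC [12], and they subsume automata [16], grammars [17] and decision diagrams over any ordering of the variables. We show that no such circuit of polynomial size completely breaks partial row and column symmetry, when each dimension has at least $(\log n)^{K}$ bands of the same even size, for a suitable constant $K$. The bound holds even for bands of size two, where representatives can be recognised in polynomial time. It also implies that the symmetry left by lexicographic and multiset ordering of a totally symmetric matrix with $O(n)$ values cannot be removed by adding one small circuit. Our results do not cover propagators of other kinds, such as those based on flows.

The proof starts from a known property of decomposable circuits: their solutions can be cut and pasted at shared gates [3]. We use many parts and select a random subset of them, as in lower bounds for branching programs [2]. Our hard matrices are built from pairs of lines that can be exchanged together, in the spirit of [4]. The new step is to paste together matrices with *different* symmetries, so that a large group fixes the result everywhere except in one small part. The circuit must then break this group separately in many parts, and it rejects too many matrices to keep one from every class.

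The paper is organised as follows. Section 2 gives the formal background. In Section 3, we state the lower bound and derive its applications. We prove it in Section 4. Section 5 gives two upper bounds for comparison, and Section 6 concludes.

## 2 Formal Background

### 2.1 Matrix Models and Symmetry

We consider an $n\times n$ matrix of variables. A *line* is a row or a column. Under *total symmetry*, the rows and the columns can be permuted freely. Under *partial symmetry*, the rows are divided into *bands*, as are the columns, and lines can be permuted within their bands. We speak of *$(a,p)$-symmetry* when each dimension has $a$ bands of $p$ consecutive lines, so that $n=ap$.

A *symmetry class* is an orbit of matrices under the allowed permutations. A constraint is *complete* iff it accepts exactly one matrix from every symmetry class.

**Definition 1** Let $p$ be even. A 0/1 matrix with $(a,p)$-symmetry is *balanced* iff each band can be divided into pairs of lines that are equal as multisets.

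A matrix symmetric to a balanced matrix is balanced. For $p=2$, the balanced matrices are those in which multiset ordering distinguishes no two interchangeable lines.

### 2.2 Decomposable Circuits

A *circuit* is a directed acyclic graph with one output gate. Its inputs are constants or tests of the form $X=v$, and its other gates are binary $\wedge$ and $\vee$ gates. Its *size* is the number of gates. We write $vars(v)$ for the variables tested at or below the gate $v$. A circuit is *decomposable* iff the two inputs of every $\wedge$ gate have disjoint sets of variables. We require neither determinism nor a fixed variable ordering. Assigning a variable, or restricting and renaming its values, does not increase the size.

A circuit is *smooth* iff the two inputs of every $\vee$ gate have the same variables and the output has all the variables. A satisfiable decomposable circuit on $N$ Boolean variables can be made smooth and free of constants at the cost of a factor $O(N)$ in size [9].

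A *proof tree* of an accepted assignment starts at the output, keeps both inputs of each $\wedge$ gate, and keeps one true input of each $\vee$ gate. In a smooth decomposable circuit, each variable is tested at exactly one leaf of a proof tree. The gates of the tree which contain that variable are those on the path from this leaf to the output.

### 2.3 Notation

Logarithms are to base 2. The *density* of a subset $A$ of a finite set $B$ is $|A|/|B|$. A *filling* of a set of entries is an assignment to them.

## 3 The Lower Bound and Its Applications

**Theorem 1** *There is a constant $c>0$ with the following property. Let $p$ be even and $n=ap$. Suppose that a decomposable circuit accepts exactly one matrix from each symmetry class of balanced 0/1 matrices with $(a,p)$-symmetry. Then its size is at least $2^{a^c}/n$.*

In particular, the bound holds for every complete constraint. It extends to larger domains, by restricting them to two values, and to matrices with further bands, by filling these with zeros.

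### 3.1 Automata, Grammars and Decompositions

Consider a nondeterministic automaton or a context-free grammar that reads the variables in any fixed order, or a read-once decision diagram. Each translates into a decomposable circuit of size polynomial in its own size and $n$ [9, 16, 17]. If it is complete for $(a,p)$-symmetry with $p$ even, it therefore has size at least $2^{\Omega(a^c)}/n^{O(1)}$.

A CNF formula of treewidth $w$ has a decomposable circuit of size $2^{O(w)}$ times a polynomial, even after its auxiliary variables are projected away [8]. Hence every polynomial size CNF decomposition of such a complete constraint has treewidth $\Omega(a^c)-O(\log n)$.

### 3.2 Total Symmetry

We say that a line *dominates* a parallel line iff it is strictly greater in every entry. A constraint is *monotone* iff no line of an accepted matrix dominates a later line.

Any constraint that implies lexicographic or multiset ordering in each dimension is monotone. So is the lex-leader constraint for any ordering of the variables, once rows and columns are numbered by first appearance in that ordering. Indeed, exchanging a line with a later line that it dominates gives a lexicographically smaller matrix.

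**Theorem 2** *Let $p$ be even and $n=ap$. A decomposable circuit for a monotone constraint that is complete for total symmetry on $n\times n$ matrices with $4a$ values has size at least $2^{a^c}/n$.*

**Proof:** Number the bands from $0$ to $a-1$. Given a 0/1 matrix $A$, obtain $A^*$ by adding $2(i+j)$ to the entries in row band $i$ and column band $j$. Each line of $A^*$ dominates the parallel lines of all earlier bands, and permutations preserve domination. The accepted member of the class of $A^*$ is therefore $(gA)^*$ for some $g$ that preserves the bands. Conversely, every such $(gA)^*$ lies in that class. Restricting the circuit to the matrices $A^*$ thus gives a complete constraint for $(a,p)$-symmetry, and Theorem 1 applies. QED.

### 3.3 Completing Lexicographic and Multiset Ordering

A modeller might propagate the ordering constraints with their own filtering algorithms, and use a circuit only for the symmetry that they leave. This does not avoid the bound.

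**Theorem 3** *Let $n=4a+2$, and consider $n\times n$ matrices over $\{0,\dots,n+2\}$ with total symmetry. Post $\le_{lex}$ or $\le_m$ between adjacent rows, and $\le_{lex}$ or $\le_m$ between adjacent columns, where $\le_m$ is the multiset ordering. In each of the four cases, a decomposable circuit that is complete in conjunction with these constraints has size at least $2^{a^c}/(2a)$.*

**Proof:** Each dimension consists of a *low* line, pairs of lines numbered $1,\dots,2a$, and a *high* line. Let $A$ be a balanced 0/1 matrix with $(a,2)$-symmetry. We build a matrix $A^*$ as follows.

On the pairs, start with zeros and place $A$ on the row and column pairs $a+1,\dots,2a$. Let $Q=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. If the rows are ordered lexicographically, place $Q$ on row pair $a+i$ and column pair $i$, for each $i\le a$. If the columns are ordered lexicographically, place $Q$ on row pair $i$ and column pair $a+i$. Then add $2a+2$ to all the entries on the pairs.

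A low line has the value $0$ on the other low line, $i$ on pair $i$, and $2a+1$ on the high line. A high line has the value $2a+3+i$ on pair $i$, and $4a+4$ on the other high line.

Consider a permuted copy of $A^*$ that satisfies the ordering constraints. The low lines come first, as all other parallel lines dominate them. The pairs and the high line then follow in their original order. This is forced by their first entries under $\le_{lex}$, and by their largest entries under $\le_m$. Hence only exchanges within pairs remain. In a lexicographically ordered dimension, the lines of pair $a+i$ first differ in the block where we placed $Q$, so that block must still be $Q$. The copy is therefore $(gA)^*$ for some symmetry $g$ of the $(a,2)$ model.

Conversely, each $(gA)^*$ is a permuted copy of $A^*$, since any block $Q$ can be restored by exchanging the lines of its pair $i\le a$. It also satisfies the ordering constraints. The two lines of each pair are equal as multisets. In a lexicographically ordered dimension, they are identical or first differ in a block $Q$.

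The circuit, restricted to the matrices $A^*$, thus accepts exactly one matrix from each balanced class. Theorem 1 applies. QED.

## 4 Proof of the Lower Bound

We first illustrate the argument on an example. We then develop the basic tools, use them to find many families of matrices that the circuit treats alike, and finally combine two of these families into a pair of symmetric solutions.

### 4.1 A Worked Example

Take $a=p=2$, and write matrices in $2\times2$ blocks, with $P=\left(\begin{smallmatrix}1&0\\0&1\end{smallmatrix}\right)$ and $Q$ as above. The matrices

$$X=\begin{pmatrix}P&0\\0&P\end{pmatrix},\qquad Y=\begin{pmatrix}P&P\\P&P\end{pmatrix},\qquad Y'=\begin{pmatrix}P&Q\\P&P\end{pmatrix}$$

lie in three different symmetry classes, so a complete constraint may accept them all. Suppose, however, that their proof trees share a gate whose variables are the upper right block. The circuit then also accepts

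$$U=\begin{pmatrix}P&P\\0&P\end{pmatrix},\qquad U'=\begin{pmatrix}P&Q\\0&P\end{pmatrix}.$$

Exchanging the last two rows and the last two columns fixes $X$ and turns $U$ into $U'$. The constraint is therefore not complete.

In general, the circuit has two ways to resist this argument. Its gates may cut through the blocks. Its representatives may also be arranged so that matrices with different symmetries never fit together. We show that a small circuit cannot do enough of either.

### 4.2 Theoretical Background

Let a circuit of size $S$ satisfy the hypothesis of Theorem 1, and make it smooth. Choose an integer $\lambda=O(\log(nS))$, larger than a suitable absolute constant, such that $2^\lambda$ is at least $n^2$ and at least the size of the smooth circuit. We assume that

$$a\ge\lambda^K \tag{1}$$

for a large absolute constant $K\ge 11$, and derive a contradiction. This suffices. For $n\ge4$ we have $\log(nS)\ge2$, so $a<\lambda^K$ gives $a\le(\log(nS))^{1/c}$ for a constant $c>0$. The case $n=2$ is trivial.

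Throughout, we put
$$k=n/2,\qquad m=\lambda^9,\qquad M=\lambda^{10}.$$
Note that $k\ge a$. The constants in the $O$ notation below are absolute, and do not depend on $K$.

**Definition 2** A sequence of gates $v_1,\dots,v_t$ is a *signature* of an accepted matrix iff all of them lie in one of its proof trees, $v_t$ is the output, and no gate of the sequence is a proper ancestor in that tree of a later one. The *parts* of the signature are the sets
$$E_j=vars(v_j)\setminus\bigcup_{i<j}vars(v_i).$$

The parts partition the entries and depend only on the sequence. There are at most $2^{\lambda t}$ signatures of length $t$. The next proposition is the usual cut and paste property, stated for many parts.

**Proposition 1**

1. *If each part of a signature is filled as in some matrix with that signature, then the resulting matrix is accepted.*
2. *Suppose that at most $f$ entries are marked, and let $s\ge2$. Every accepted matrix has a signature of length $\lfloor 2f/s\rfloor+1$ with at most $s$ marked entries in each part.*

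**Proof:** For item 1, we show by induction on $j$ that the new matrix makes $v_j$ true. Take the proof tree of the matrix that supplies $E_j$. Consider its subtree at $v_j$, cut off at the gates $v_i$ with $i<j$. These gates are true by induction. Every other leaf tests a variable of $E_j$, because no earlier $v_i$ lies on its path to the output. These leaves are true as well, and so is $v_j$.

For item 2, call a marked entry *new* if it belongs to no gate selected so far. In a proof tree, repeatedly select a lowest gate with more than $s/2$ new entries. Such a gate is a leaf or has at most two children, so it has at most $s$ new entries. At most $2f/s$ gates are selected. We then append the output, repeating it as necessary. QED.

We now define the hard matrices. A *pairing* divides each band into pairs of lines, giving $k$ row pairs and $k$ column pairs. A row pair and a column pair meet in a $2\times2$ *block*, of which they are the *ends*. A block has two *diagonals*, each of two entries.

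Fix $m_1,\dots,m_L\in[m,2m)$ with sum $k$.

**Definition 3** A *layout* $\theta$ is a pairing together with a division of the pairs into *groups* numbered $1,\dots,L$, where group $\ell$ has $m_\ell$ row pairs and $m_\ell$ column pairs. A block is a *link* iff its ends are in the same group. The *atoms* of $\theta$ are the diagonals of the links and the blocks that are not links. We write $\mathcal M(\theta)$ for the set of 0/1 matrices that are constant on every atom.

There are at most $2km$ links. A matrix in which all blocks have constant diagonals is balanced, so every matrix of $\mathcal M(\theta)$ is balanced.

A *flip* of $\theta$ selects some groups and exchanges the two lines of every pair in them. A flip maps each atom onto itself, and so fixes every matrix of $\mathcal M(\theta)$. On an arbitrary block with constant diagonals, it exchanges the two values if exactly one end is selected, and otherwise changes nothing.

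The *profile* of a layout records, for each group, the multiset of bands of its row pairs and the multiset of bands of its column pairs. Symmetries map layouts to layouts and preserve profiles. We call $\theta$ *dense* iff the accepted matrices have density at least $2^{-n\lambda}$ in $\mathcal M(\theta)$.

**Proposition 2** *There are at least $(a/(2em))^{2k}$ profiles, and each is the profile of a dense layout.*

**Proof:** List the bands of the row pairs, group by group. Any sequence containing each band $p/2$ times can arise, and there are $k!/((p/2)!)^a\ge(a/e)^k$ such sequences. At most $\prod_\ell m_\ell!\le(2m)^k$ of them give the same multisets. The same holds for the columns, which proves the count.

Let $\theta$ be any layout. Each $X\in\mathcal M(\theta)$ is balanced, so some symmetry $g$ makes $gX$ accepted. There are at most $n^{2n}\le2^{n\lambda}$ symmetries. For the most frequent $g$, the layout $g\theta$ is dense. QED.

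The next result restricts how a signature can cut through the blocks. A block is *split* iff it does not lie within one part. It is *faulty* for $\theta$ iff either

- it is a link, and one of its diagonals does not lie within one part; or
- it is not a link, and no three of its entries lie within one part.

Every faulty block is split. A split block that is not faulty is either a link divided into its two diagonals, or a non-link divided into three entries and one.

**Proposition 3** *Let $A\subseteq\mathcal M(\theta)$ have density at least $2^{-D}$ and consist of accepted matrices with a common signature. Then at most $8(D+2n\lambda)$ blocks are faulty.*

**Proof:** Let $W$ be the union of a uniformly random set of parts, and let $h$ be a uniformly random flip. Call an atom $T$ *halved* iff $h$ maps $T\cap W$ onto $T\setminus W$.

A faulty link has a diagonal that is halved with probability $1/4$. In a faulty non-link, the parts divide the entries as $2+2$, $2+1+1$ or $1+1+1+1$. Thus $W$ contains exactly two of them with probability at least $1/4$. The ends of this block are in different groups, so $h$ acts on its entries as a uniformly random translation of $\mathbb F_2^2$. Any two points of $\mathbb F_2^2$ are mapped onto the other two by half of the translations. The block is therefore halved with probability at least $1/8$.

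Fix $W$ and $h$ so that the number $s$ of halved atoms is at least one eighth of the number of faulty blocks. Suppose that $s>D+2n\lambda$. Classify the matrices of $A$ by their values on the other atoms, and by the number of ones that each line has within $W$. These numbers can be chosen in at most $(n+1)^{2n}\le2^{2n\lambda}$ ways. Hence two distinct matrices $X,Y\in A$ are classified alike.

Let $U$ agree with $X$ on $W$ and with $Y$ elsewhere, and let $U'$ be the opposite combination. They are distinct, and both are accepted by Proposition 1. We have $hU=U'$, since $X$ and $Y$ differ only on halved atoms. Finally, $U$ has the same line sums as $Y$ and so is balanced. This is a contradiction. QED.

### 4.3 Layouts that Look Alike

When the bands are large, there are far more pairings than profiles. We first show that the circuit can use only a few of them.

**Proposition 4** *The dense layouts use at most $\lambda^{O(k)}$ different pairings.*

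**Proof:** By symmetry between the dimensions, it suffices to count the pairings of the columns. Let $\theta$ be dense, and mark all entries in $\lambda^2$ of its row pairs. Apply item 2 of Proposition 1 with $s=\lambda^3$. The signatures have length at most $4n/\lambda+1$, so there are $2^{O(k)}$ of them. Take the most frequent one among the accepted matrices of $\mathcal M(\theta)$. By Proposition 3, it has $O(k\lambda)$ faulty blocks.

Call a column pair *located* iff its two entries in some marked row lie in the same part. Any three entries of a block include two in one row. So if a column pair is not located, each of its $\lambda^2$ marked blocks is a link or is faulty. At most $2m\lambda^2$ marked blocks are links. Hence at most $2m+O(k/\lambda)=O(k/\lambda)$ column pairs are not located.

To describe the pairing, we give the marked rows, the signature, and the columns that are not located together with their partners. As $n\le2^\lambda$, there are $2^{O(k)}$ choices for these. For each remaining column, we give a marked row that locates it. Its partner is then given by one of the at most $\lambda^3$ marked entries of the relevant part. This adds at most $2\lambda^5$ choices per column. QED.

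A dense layout may still lose $n\lambda$ bits of freedom, which is enough to encode its profile in the values of the entries. We therefore look only at a small random sample of the parts.

Mark the upper left entry of each link of a layout. We say that a pair *touches* a part iff it is an end of a link whose marked entry is in that part. For a set $J$ of parts, let $R(J)$ be the set of blocks that meet a part in $J$.

**Proposition 5** *Let $t=\lfloor4k/\lambda\rfloor+1$. Every dense layout $\theta$ has a set $A_\theta\subseteq\mathcal M(\theta)$ of accepted matrices with a common signature of length $t$, and a set $J$ of parts, such that:*

1. *each part has at most $M$ marked entries;*
2. *the set $F$ of faulty blocks in $R(J)$ has size $O(k/\lambda)$;*
3. *the restriction of $A_\theta$ to $R(J)$ has density at least $2^{1-k}$ in the restriction of $\mathcal M(\theta)$;*
4. *at least $k/4$ pairs each touch at least $\lambda^2/4$ parts in $J$.*

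**Proof:** Apply item 2 of Proposition 1 with $f=2km$ and $s=M$, and take the most frequent signature. This gives item 1 and a set $A_\theta$ of density $2^{-D}$, where $D=O(k\lambda)$. By Proposition 3, there are $O(k\lambda)$ faulty blocks.

Put each part in $J$ independently with probability $\lambda^{-2}$. A block is then in $R(J)$ with probability at most $4\lambda^{-2}$. By Markov's inequality, item 2 holds with probability at least $3/4$.

For item 3, we follow the proof of Shearer's inequality [5]. Let $Y_1,Y_2,\dots$ be the values of the atoms in a uniformly random member of $A_\theta$. Put $d_i=1-H(Y_i\mid Y_1,\dots,Y_{i-1})$, where $H$ is entropy. Then $d_i\ge0$ and $\sum_i d_i=D$. By the chain rule, the restriction of $A_\theta$ to a set $T$ of atoms has density at least $2^{-\sum_{i\in T}d_i}$. For the atoms in $R(J)$, this sum has expectation $O(k/\lambda)$. So item 3 holds with probability at least $3/4$.

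For item 4, call a pair *wide* iff it touches at least $u=m/(2\sqrt M)=\lambda^4/2$ parts in all. We claim that group $\ell$ has at least $m_\ell/2$ wide pairs. If not, it contains $r=\lceil m_\ell/2\rceil$ row pairs and $r$ column pairs that are not wide. A part holding the marks of $e$ of the $r^2$ links between them is touched by at least $2\sqrt e\ge2e/\sqrt M$ of these pairs. Summing over the parts gives $2ru>2r^2/\sqrt M$, which contradicts $r\ge m/2$.

Hence at least $k/2$ pairs are wide. By Chebyshev's inequality, a wide pair touches fewer than $\lambda^2/4$ parts in $J$ with probability at most $8/\lambda^2$. So item 4 fails with probability at most $16/\lambda^2$, and some $J$ satisfies all the items. QED.

Choose one dense layout for each profile, and apply Proposition 5 to it. There are $\lambda^{O(k)}$ choices for the pairing. There are $2^{O(k)}$ choices for the signature and for $J$. There are also $2^{O(k)}$ choices for $F$, as $|F|=O(k/\lambda)$ and there are fewer than $2^\lambda$ blocks. By Proposition 2, at least $a^{2k}\lambda^{-O(k)}$ of our layouts share all four. We keep only these layouts.

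Divide $R(J)$ into the set $B$ of split blocks and the set $I$ of blocks lying inside a part in $J$. We record the following consequence of the definition of faulty blocks.

$$\text{A block of } B\setminus F \text{ is a link in all of our layouts or in none.} \tag{2}$$

Indeed, it is a link exactly when the parts divide it into its two diagonals.

For a filling $\beta$ of $B$, let $A_\theta(\beta)$ be the set of fillings of $I$ that occur together with $\beta$ in a matrix of $A_\theta$. We measure its density in the restriction of $\mathcal M(\theta)$ to $I$.

**Proposition 6** *There are a filling $\beta$ of $B$ and a set $\mathcal T$ of at least $a^{2k}\lambda^{-O(k)}$ of our layouts, such that $A_\theta(\beta)$ has density at least $2^{-k}$ for every $\theta\in\mathcal T$.*

**Proof:** Let $\Omega$ be the set of fillings of $B$ in which every block has constant diagonals, and every non-link of $B\setminus F$ is constant. By (2), this set does not depend on the layout. The fillings of $B$ allowed by $\mathcal M(\theta)$ form a subset $\Omega_\theta$ of density at least $2^{-|F|}$ in $\Omega$.

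By item 3 of Proposition 5, the mean density of $A_\theta(\beta)$ over $\beta\in\Omega_\theta$ is at least $2^{1-k}$. The density is therefore at least $2^{-k}$ for a fraction at least $2^{-k}$ of $\Omega_\theta$. By averaging, some $\beta\in\Omega$ serves a fraction at least $2^{-k-|F|}$ of the layouts. QED.

### 4.4 Two Symmetric Solutions

Fix any layout $\eta\in\mathcal T$. Let $\mathcal V$ consist of the following sets of pairs: the groups of $\eta$, and for each part $E_j$ in $J$, the set $V_j$ of pairs that touch it in $\eta$. There are at most $L+t\le2^\lambda$ such sets, each of size at most $2M$. We look for a second layout whose groups are spread thinly over all of them.

**Proposition 7** *There are a layout $\xi\in\mathcal T$ and a set $Z$ of at most $k/8$ pairs such that, for every $V\in\mathcal V$, each group of $\xi$ has fewer than $\lambda$ pairs in $V\setminus Z$.*

**Proof:** A *cluster* of a layout $\xi$ is a set of $\lambda$ pairs lying in one group of $\xi$ and in one member of $\mathcal V$. Take a maximal family of disjoint clusters, and let $Z$ be its union. It suffices to find $\xi\in\mathcal T$ with $|Z|\le k/8$.

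We count the profiles of the layouts with $|Z|>k/8$. List the $2k$ pairs group by group, with the row pairs of each group first. The profile is determined by the following data.

- For each position, we give the number of its cluster within its group, or $0$ if it is in no cluster. There are at most $(4m+1)^{2k}$ choices.
- For each of the at most $2k/\lambda$ clusters, we give a member of $\mathcal V$ containing it. There are at most $4^k$ choices.
- For each position in a cluster, we identify its pair within that member of $\mathcal V$. There are at most $2M$ choices per position.
- For each other position, we give its band. There are $a$ choices per position.

As $2M\le a$, the number of these profiles is at most
$$(4m+1)^{2k}\,4^k\,a^{2k}\,(2M/a)^{k/8}\;\le\;a^{2k}\,\lambda^{O(k)}\,a^{-k/8}.$$
By (1), this is less than $|\mathcal T|$ when $K$ is large enough. The layouts of $\mathcal T$ have distinct profiles, so one of them has $|Z|\le k/8$. QED.

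Next, we find many links of $\eta$ on which the flips of $\xi$ act. An *incidence* $(q,j)$ consists of a part $E_j$ in $J$ and a pair $q\in V_j\setminus Z$. By item 4 of Proposition 5, there are at least $(k/8)(\lambda^2/4)$ incidences. For each, choose a *witness*: a link of $\eta$ that has $q$ as an end and is marked in $E_j$. A link witnesses at most two incidences.

We discard the incidences whose witness is in $F$, of which there are at most $2|F|$. We also discard those whose witness is a link of $\xi$. In that case, $q$ and the other end $r$ share a group in both layouts. By Proposition 7, each of the $2k$ choices of $r$ allows fewer than $\lambda$ choices of $q$. So at most $2k\lambda$ further incidences are discarded.

Finally, we keep only one incidence for each witness. As $\lambda$ is large, we are left with
$$N\ge k\lambda^2/128$$
incidences with distinct witnesses. The ends of each witness are in different groups of $\xi$. By (2), no witness is split, so the witness of $(q,j)$ lies inside $E_j$.

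**Proposition 8** *There are $Y,Y'\in A_\eta(\beta)$, a part $E_j$ in $J$, and a flip $h$ of $\xi$ such that, on the blocks inside $E_j$, we have $hY=Y'$ and $Y\ne Y'$.*

**Proof:** Let $\mathcal Y$ be the restriction of $\mathcal M(\eta)$ to $I$. Consider the group whose elements choose one flip of $\xi$ for each part in $J$, and apply it to the blocks inside that part. This group acts on $\mathcal Y$. It suffices to show that $A_\eta(\beta)$ contains two members of one orbit.

Call a witness *active* in a filling iff its two diagonals have different values. The action preserves the set of active witnesses. In a uniformly random member of $\mathcal Y$, the witnesses are active independently with probability $1/2$. By Hoeffding's inequality, the fillings with fewer than $N/4$ active witnesses have density at most $e^{-N/8}$.

Take any other filling, and let $N_j$ be its number of active witnesses inside $E_j$. Their incidences name $N_j$ distinct pairs of $V_j\setminus Z$. By Proposition 7, these pairs lie in at least $N_j/\lambda$ groups of $\xi$.

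View the active witnesses inside $E_j$ as the edges of a multigraph on the groups of $\xi$. It has no loops, and it has at least $N_j/\lambda$ non-isolated vertices. A spanning forest therefore has at least $N_j/(2\lambda)$ edges. A flip changes precisely the active witnesses in the cut that it defines, and every subset of a forest is its intersection with some cut. The orbit of the filling thus has size at least
$$\prod_j2^{N_j/(2\lambda)}\ \ge\ 2^{N/(8\lambda)}.$$

A set with at most one member in each orbit consequently has density at most
$$e^{-N/8}+2^{-N/(8\lambda)}\ \le\ 2^{1-k\lambda/1024}\ <\ 2^{-k}.$$
By Proposition 6, $A_\eta(\beta)$ is not such a set. QED.

**Proof of Theorem 1:** Take $Y$, $Y'$, $E_j$ and $h$ from Proposition 8. Extend $Y$ and $Y'$ to matrices of $A_\eta$ that agree with $\beta$. By Proposition 6, some $X\in A_\xi$ also agrees with $\beta$. These three matrices have a common signature.

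Let $U$ and $U'$ be obtained from $X$ by filling $E_j$ as in $Y$ and in $Y'$, respectively. Both are accepted by Proposition 1. A block that meets $E_j$ either lies inside it or belongs to $B$, where all three matrices agree. Hence $U$ and $U'$ consist of blocks of $Y$ or $Y'$ inside $E_j$, and of whole blocks of $X$ elsewhere. All their blocks have constant diagonals, so they are balanced.

The flip $h$ fixes every block of $X$. By Proposition 8, we therefore have $hU=U'$ and $U\ne U'$. The circuit accepts two matrices from one balanced class. This contradiction refutes (1) and proves the theorem. QED.

## 5 Upper Bounds

Two simple constructions show where the difficulty lies. First, the lower bound needs symmetry in both dimensions.

**Theorem 4** *Partial or total row symmetry alone, on $n\times n$ 0/1 matrices, has a complete decomposable circuit of polynomial size.*

**Proof:** It suffices to order each band lexicographically. Let $G(i,j,r)$ state that rows $i,\dots,j$ are ordered on columns $r,\dots,n$. It is true if $i>j$ or $r>n$. Otherwise, it is the disjunction over $i-1\le s\le j$ of the following conjunction: column $r$ is $0$ on rows $i,\dots,s$, it is $1$ on rows $s+1,\dots,j$, and both $G(i,s,r+1)$ and $G(s+1,j,r+1)$ hold. The conjuncts have disjoint variables, and there are $O(n^3)$ gates $G(i,j,r)$. QED.

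Second, the lower bound does not come from any difficulty in recognising representatives. The following is an instance of the observation that a suitable variable ordering makes lex-leaders easy for abelian groups [14].

**Theorem 5** *For 0/1 matrices with $(n/2,2)$-symmetry, there is a complete constraint that can be checked in polynomial time and is recognised by an automaton with $2^{O(n\log n)}$ states.*

**Proof:** Read the matrix block by block, and keep the lexicographically least member of each class. A matrix is least iff no symmetry fixes an initial sequence of blocks and makes the next block smaller.

A symmetry is a vector $h\in\mathbb F_2^n$, with one coordinate for each band. The symmetries fixing a block with ends $q$ and $r$ are defined by some of the equations $h_q=0$, $h_r=0$ and $h_q=h_r$. Those fixing all the blocks read so far are thus described by a partition of the $n$ coordinates and the constant $0$. Given this partition, we can test the next block and update the partition in polynomial time. There are at most $(n+1)^{n+1}$ partitions. QED.

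For bands of size two, the smallest complete decomposable circuit therefore has size $2^{n^{\Theta(1)}}$.

## 6 Conclusions

We have shown that completely breaking row and column symmetry with $a$ bands of the same even size in each dimension needs decomposable circuits of size $2^{a^c}/n$. No choice of ordering, and no other rule for choosing representatives, avoids this bound. With $O(n)$ values, similar bounds hold for monotone constraints under total symmetry, and for any circuit that completes the lexicographic and multiset models of [10, 11]. We have made no attempt to optimise $c$.

Two questions remain. The first is whether the bound holds for total symmetry with no condition on the constraint. Our proof does not show this. With a single band in each dimension, the representatives can keep each group of a layout together, and the counting in Proposition 7 fails. The second is whether the bound extends from decomposable circuits to all CNF decompositions on which unit propagation maintains GAC.

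## References

[1] M. Anders, S. Brenner and G. Rattan. The complexity of symmetry breaking beyond lex-leader. In *Proc. CP*, 2024. arXiv:2407.04419.

[2] A. Borodin, A. Razborov and R. Smolensky. On lower bounds for read-k-times branching programs. *Computational Complexity*, 3, 1993.

[3] S. Bova, F. Capelli, S. Mengel and F. Slivovsky. Knowledge compilation meets communication complexity. In *Proc. IJCAI*, 2016.

[4] J.-Y. Cai, M. Fürer and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12, 1992.

[5] F. R. K. Chung, R. L. Graham, P. Frankl and J. B. Shearer. Some intersection theorems for ordered sets and graphs. *Journal of Combinatorial Theory, Series A*, 43, 1986.

[6] M. Codish, M. Janota and P. J. Stuckey. Compact partial symmetry breaking for graph search problems. arXiv:2609.21555, 2026.

[7] J. Crawford, M. Ginsberg, E. Luks and A. Roy. Symmetry-breaking predicates for search problems. In *Proc. KR*, 1996.

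[8] A. Darwiche. Decomposable negation normal form. *Journal of the ACM*, 48, 2001.

[9] A. Darwiche and P. Marquis. A knowledge compilation map. *Journal of Artificial Intelligence Research*, 17, 2002.

[10] P. Flener, A. M. Frisch, B. Hnich, Z. Kiziltan, I. Miguel, J. Pearson and T. Walsh. Breaking row and column symmetries in matrix models. In *Proc. CP*, 2002.

[11] A. M. Frisch, B. Hnich, Z. Kiziltan, I. Miguel and T. Walsh. Filtering algorithms for the multiset ordering constraint. *Artificial Intelligence*, 173, 2009. arXiv:0903.0460.

[12] G. Gange and P. J. Stuckey. Explaining propagators for s-DNNF circuits. In *Proc. CPAIOR*, 2012.

[13] G. Katsirelos, N. Narodytska and T. Walsh. On the complexity and completeness of static constraints for breaking row and column symmetry. In *Proc. CP*, 2010. arXiv:1007.0602.

[14] E. M. Luks and A. Roy. The complexity of symmetry-breaking formulas. *Annals of Mathematics and Artificial Intelligence*, 41, 2004.

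[15] N. Narodytska and T. Walsh. Breaking symmetry with different orderings. In *Proc. CP*, 2013. arXiv:1306.5053.

[16] G. Pesant. A regular language membership constraint for finite sequences of variables. In *Proc. CP*, 2004.

[17] C.-G. Quimper and T. Walsh. Decomposing global grammar constraints. In *Proc. CP*, 2007.

[18] J. Yip and P. Van Hentenryck. Symmetry breaking via LexLeader feasibility checkers. In *Proc. IJCAI*, 2011.
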